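\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Iterated-logarithm capacities for exact recall in pseudo-inverse networks with random initial weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully connected network of $N$ binary neurons is considered that has to restore unbiased random patterns, without a single error, after each bit has been flipped with probability $b<1/2$. For the pseudo-inverse rule, started from Gaussian initial weights of slowly vanishing size, recall in $T$ parallel steps is shown to have a sharp threshold at
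\[
p_T=\frac{(1-2b)^2}{8b(1-b)}\,\frac{N}{\log\cdots\log N}\qquad(T\text{ logarithms})
\]
patterns. For $T=1$ no choice of weights and thresholds has a larger capacity. For $T\ge2$, at loads below one, the same holds among networks with zero thresholds, bounded operator norm and small individual weights that carry the same Gaussian component. At linear load, with initial weights of fixed size, recall takes $\log^*N+O(1)$ steps, provided that either the noise is small or the load and the initial weights are small. The Gaussian component matters for the converse statements: a finely tuned network recalls $N/6$ patterns in two steps.
\end{abstract}

\section{Introduction}

The basin of attraction of a stored pattern is made up of layers. The first layer contains the states that reach the pattern after one update, the second those that need two updates, and so on. How many patterns a network can recall from noisy versions therefore depends on how long one is prepared to wait.

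The 2000 study of Heerema and van Leeuwen \cite{HvL} concerns the first layer. These authors flip each bit of a pattern with a fixed probability, and count such a `probe' as recognized only if \emph{all} neurons are correct one step later. They ask which weights perform best in this test. An approximate calculation leads them to weights of pseudo-inverse type, which contain arbitrary initial values as free parameters, and they examine these numerically. Their work leaves two questions. Can other weights do better? And how much of the performance of a network is missed by looking at one step only?

The rigorous studies of the late 1980s give orders of magnitude. One-step recall is possible for a number of patterns of order $N/\log N$, with the Hebb rule \cite{MPRV} as well as with rules of pseudo-inverse type \cite{Dembo}. For the Hebb rule, further steps cannot improve this order, because the patterns cease to be fixed points. The pseudo-inverse rule, on the other hand, keeps a number of patterns proportional to $N$ fixed \cite{PGD,KS,VP}. In this article we determine how the range between $N/\log N$ and $N$ is crossed as the number of steps grows.

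We take unbiased random patterns and the pseudo-inverse rule with small Gaussian initial weights. The main result is that exact recall in $T$ steps has a sharp threshold at
\begin{equation}\label{main}
p_T=\Lambda\,\frac{N}{L_T},\qquad \Lambda=\frac{(1-2b)^2}{8b(1-b)},
\end{equation}
where $b$ is the flip probability, $L_0=N$ and $L_{k+1}=\log L_k$. Each further step replaces the denominator by its logarithm and leaves the constant unchanged. At linear load, under the smallness conditions of theorem~\ref{t:time}, the recall time is $\log^*N+O(1)$. Here $\log^*N$ is the least $k$ with $L_k\le1$.

The value (\ref{main}) is also an upper bound for other learning rules. For one step we prove this for all real weights and thresholds. This answers the question of \cite{HvL}, at the level of capacity, for unbiased patterns and full connectivity. For several steps we prove it for every network with zero thresholds, bounded operator norm and small individual weights, once it has been given a small random perturbation that leaves all its fields at the stored patterns unchanged. An example shows that the perturbation cannot be omitted.

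The mechanism is that a fraction $\eps$ of wrong neurons becomes, in one step, a fraction of roughly $\exp(-c/\eps)$. This would be immediate if the errors were independent of the weights. They are not, since the same weights produced them. Moreover, exact recall requires control of events of probability below $1/N$, which a limit theorem for the overlap does not supply. We use the initial weights of \cite{HvL} for this purpose: the entire feedback of one neuron on the others can be absorbed, exactly, in a shift of these Gaussian variables.

In section~\ref{s:form} we define the model and state the results. In section~\ref{s:upper} we bound the number of errors from above, and in section~\ref{s:lower} from below. Section~\ref{s:one} treats one step with arbitrary weights, and section~\ref{s:two} contains the example. Earlier work is discussed in section~\ref{s:earlier}. The random matrix estimates are derived in the appendix.

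\section{Mathematical formulation of the problem}\label{s:form}

\subsection{Patterns, probes and weights}

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{-1,1\}^N$, and $\alpha=p/N$ is the load. A weight matrix $W$ with rows $w_i$ defines the parallel dynamics
\begin{equation}
x_i(t+1)=\sgn\bigl(w_i\cdot x(t)-\theta_i\bigr),\qquad \sgn 0=-1 .
\end{equation}
The thresholds $\theta_i$ vanish, except in theorem~\ref{t:opt}(a). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\delta_i$ for the unit vectors. The abbreviation `whp' means with probability tending to one as $N\to\infty$.

Throughout, $b\in(0,1/2)$ is fixed. A probe $x(0)$ is obtained by choosing $\mu$ uniformly and flipping each bit of $\xi^\mu$ independently with probability $b$. Its coordinates have means $m\xi^\mu_j$ and variance $\sigma^2$, where
\[
m=1-2b,\qquad \sigma^2=4b(1-b),\qquad \Lambda=m^2/(2\sigma^2).
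\]
The fraction of probes recalled after $T$ steps is
\[
R_T=\Prob\bigl(x(T)=\xi^\mu \,\big|\, \text{patterns, weights, thresholds}\bigr).
\]
For $T=1$ this is the measure of performance used in \cite{HvL}.

The changes of $w_i$ that affect neither the self-coupling nor the field at any pattern form the space
\[
\cN_i=\{v\in\mathbb R^N:\ v_i=0,\ v\cdot\xi^\mu=0\text{ for all }\mu\}.
\]
Let $\Pi_i$ be the orthogonal projector on $\cN_i$. Let $z_1,\dots,z_N$ be standard Gaussian vectors, independent of each other, of the patterns and of the probe. If $W^0$ is a weight matrix computed from the patterns and $0<\tau\le1$, we call
\begin{equation}\label{pert}
w_i=w_i^0+\tau N^{-1/2}\,\Pi_i z_i
\end{equation}
the \emph{$\tau$-perturbation} of $W^0$. The added matrix has norm $O(\tau)$ whp. It is drawn once, so the dynamics remains deterministic.

The pseudo-inverse matrix $U$ has as its row $u_i$ the shortest vector with $u_{ii}=0$ and $u_i\cdot\xi^\mu=\xi_i^\mu$ for all $\mu$. At loads bounded away from one it exists whp; otherwise we put $U=0$. By the \emph{pseudo-inverse network} we mean the $\tau$-perturbation of $U$. This is the main formula of \cite{HvL}, written for $\pm1$ neurons with full connectivity and zero thresholds, with initial weights $w_{ij}(t_0)=\tau N^{-1/2}z_{ij}$ for $j\ne i$. In this setting the margin and basin parameters of \cite{HvL} only multiply $U$ by a constant.

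\subsection{Statement of the results}

\begin{theorem}\label{t:main}
Fix $T\ge1$ and $\eta\in(0,1)$. Let $\tau=\tau(N)$ satisfy $\tau^2L_T\to0$ and $\log(1/\tau)=o(L_T)$, for instance $\tau=1/L_T$. Then the pseudo-inverse network satisfies, in probability,
\[
R_T\to1\quad\text{if } p\le(1-\eta)p_T,\qquad\quad
R_T\to0\quad\text{if } (1+\eta)p_T\le p\le(1-\eta)N .
\]
\end{theorem}

\begin{theorem}\label{t:opt}
Fix $\eta\in(0,1)$.

(a) There is a $c=c(b,\eta)>0$ such that, if $p\ge(1+\eta)p_1$, then whp $R_1\le1-c$ simultaneously for all real weights and thresholds, self-couplings included.

(b) Fix $T\ge2$ and $K<\infty$, and let $p\le(1-\eta)N$. Let $W^0$ be any function of the patterns such that whp $\|W^0\|\le K$ and $\max_{i,j}|w^0_{ij}|\le N^{-1/4}$. If $\log(1/\tau)=o(L_T)$, then the $\tau$-perturbation of $W^0$, with zero thresholds, satisfies $R_T\le p_T/p+o(1)$ whp.
\end{theorem}

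\begin{theorem}\label{t:time}
Fix $\alpha\in(0,1)$ and $\tau\in(0,1]$, and let $p=\lfloor\alpha N\rfloor$.

(a) Let $W^0$ be any function of the patterns with $\|W^0\|\le K$ whp, for instance $W^0=U$. There is a $C=C(\alpha,b,\tau,K)$ such that, whp, the $\tau$-perturbation of $W^0$, with zero thresholds, visits no stored pattern up to time $\log^*N-C$.

(b) There are an absolute constant $c_0>0$ and a number $b_0(\alpha)>0$ with the following property. Suppose that $\alpha+\tau^2\le c_0(1-2b)^2$ or that $b\le b_0(\alpha)$. Then for every $\delta>0$ there is a $C$ such that, for large $N$, the pseudo-inverse network satisfies
\[
\Prob\bigl(x(t)=\xi^\mu\text{ for all }t\ge\log^*N+C\bigr)\ge1-\delta .
\]
\end{theorem}

\begin{theorem}\label{t:two}
If $p\le N/6$, there are weights with $w_{ii}=0$, depending on the patterns only, such that whp all patterns are fixed points and $R_2=1-o(1)$.
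\end{theorem}

The weights of theorem~\ref{t:two} can be multiplied by a small positive number so as to obey the bounds on $W^0$ above. Hence theorems~\ref{t:opt}(b) and \ref{t:time}(a) are false without the perturbation.

\subsection{Properties of the weights}

Let $A$ be the $p\times N$ matrix with rows $\xi^\mu$ and columns $a_j$, and put $G_S=\sum_{j\notin S}a_ja_j^{\mathsf T}$ for a set $S$ of neurons. Let $Q$ be the projector on the orthogonal complement of the patterns. Then
\begin{equation}\label{u}
u_i=\delta_i-\frac{Q\delta_i}{Q_{ii}},\qquad
\Pi_i=Q-\frac{Q\delta_i\delta_i^{\mathsf T}Q}{Q_{ii}},\qquad
u_{ij}=a_i^{\mathsf T}G_{\{i\}}^{-1}a_j\quad(j\ne i).
\end{equation}
Indeed, the first expression obeys the constraints on $u_i$ and is orthogonal to $\cN_i$. The last one is the usual formula for a solution of least norm.

Let $S_0$ be the set of flipped bits, and put $\psi(\eps)=\sqrt{\eps(1+\log(1/\eps))}$. The following lemma is proved in the appendix.

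\begin{lemma}\label{l:rm}
Fix $g>0$, and let $\alpha\le1-g$. There are $c,C,\eps_*>0$, depending only on $g$, such that the following statements hold whp, where $W$ is the pseudo-inverse network.
\begin{itemize}
\item[(i)] $\|A\|^2\le(1+C\sqrt\alpha+o(1))N$.
\item[(ii)] For all $S$ with $|S|\le\eps_*N$ one has $G_S\ge cNI$, and the principal submatrix $Q_{SS}$ satisfies $Q_{SS}\ge cI$. If $\alpha+b\le1-g$, the same holds with $S\cup S_0$ in place of $S$.
\item[(iii)] $\|U\|,\|W\|\le C$. For $k\le\eps_*N$, every $k\times k$ submatrix of $U$ or $W$ has norm at most $C\psi(k/N)$. In particular, all entries are $O(\sqrt{\log N/N})$.
\item[(iv)] $|w_i|^2\le|u_i|^2+2\tau^2$ and $|u_i|^2\le C\alpha$ for all $i$. If $\alpha\to0$, then $\max_i|u_i|^2\le(1+o(1))\alpha$.
\end{itemize}
\end{lemma}

We denote this event by $\cG$. For $p\ge p_T$ one has $\sqrt\alpha\,p_T/p\le\sqrt{p_T/N}\to0$, so that (i) gives
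\begin{equation}\label{normA}
\frac{\Lambda\|A\|^2}{pL_T}\le\frac{p_T}{p}+o(1).
\end{equation}
From now on $N$ is large, and the constants $c,C$ may change from line to line.

\section{Bounding the errors from above}\label{s:upper}

In this section $W$ is the pseudo-inverse network and $\alpha+b\le1-g$. The constants $c,C$ depend on $g$ only. Put $e(t)=(\xi^\mu-x(t))/2$. The support $S_t$ of $e(t)$ is the set of wrong neurons, and $\eps_t=|S_t|/N=|e(t)|^2/N$ is their fraction. Since $w_i\cdot x(t)=\xi_i^\mu-2w_i\cdot e(t)$,
\begin{equation}\label{err}
i\in S_{t+1}\quad\Longrightarrow\quad|w_i\cdot e(t)|\ge\tfrac12 .
\end{equation}

\subsection{A worst-case estimate}

Suppose that $\cG$ holds and that $0<\eps_t\le\eps_*$. Take $S'\subset S_{t+1}$ of size $\min(|S_t|,|S_{t+1}|)$. By (\ref{err}) and lemma~\ref{l:rm}(iii), $|S'|\le C\psi(\eps_t)^2|S_t|$. We decrease $\eps_*$ so that $\eps_*\le10^{-4}$ and $C\psi(\eps)^2\le\sqrt\eps$ for $\eps\le\eps_*$. Then $|S'|<|S_t|$, so $S'=S_{t+1}$. Thus, on $\cG$,
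\begin{equation}\label{contr}
\eps_t\le\eps_*\quad\Longrightarrow\quad\eps_{t+1}\le\eps_t^{3/2}\le\eps_t/100 .
\end{equation}
On its own, this leads to a recall time $O(\log\log N)$. We shall use it to separate the sizes of the successive error sets.

\subsection{Removing the feedback of one neuron}

Put $B=C_1/\tau^2$, where $C_1\ge2$ is a constant to be chosen. For $t\ge1$ let $\cC_t$ be the event
\[
\eps_1\le\eps_*/2,\qquad \eps_{s+1}\le\eps_s/100\quad(0\le s<t),\qquad \eps_t\le B^{-t}\eps_{t-1}.
\]

\begin{lemma}\label{l:key}
If $C_1=C_1(g)$ is large enough, then for all $i$, all $t\ge1$ and all $\eps>0$,
\[
\Prob\bigl(i\in S_{t+1},\ \eps_t\le\eps,\ \cC_t,\ \cG\bigr)\le C\exp\bigl(-cB^{-t}/\eps\bigr).
\]
\end{lemma}

\begin{proof}
Put $\lambda_s=B^{s-t}/(4\eps)$ for $0\le s\le t$. We may assume that $\lambda_0\ge1$. If $\eps_t=0$, then $S_{t+1}$ is empty. It therefore suffices to prove the bound with the condition $\eps/2<\eps_t\le\eps$, and then to sum over $\eps,\eps/2,\eps/4,\dots$.

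\emph{Step 1: the first large field.} Write $e'$ for the vector $e$ with coordinate $i$ set to zero, and define
\[
Y(e)=\frac{N}{|e'|^2}\bigl(|u_i\cdot e|+|(w_i-u_i)\cdot e|\bigr)^2 ,
\]
with $Y(e)=0$ if $e'=0$. Since $u_{ii}=w_{ii}=0$, this depends on $e$ through $e'$ only. For $j\ne i$, let $\Pi_{ij}$ be the projector on $\cN_{ij}=\cN_i\cap\cN_j$. Let $\cP_s$ be the set of all possible error paths $\pi=(e(0),\dots,e(s))$ that start at the given probe and satisfy
\begin{gather}
Y(e(s))\ge\lambda_s,\qquad Y(e(r))<\lambda_r\ \text{ and }\ 1/\eps_r\le8\lambda_r\quad(r<s),\label{P1}\\
\Bigl|\Pi_{ij}\sum_{r<s}\beta_re(r)\Bigr|^2\ge cN\sum_{r<s}\beta_r^2\eps_r\qquad(j\ne i,\ \beta\in\mathbb R^s).\label{P2}
\end{gather}
We claim that, on the event under consideration, the actual path up to time $s$ belongs to $\cP_s$ for some $s\le t$.

By (\ref{err}), $Y(e(t))\ge\lambda_t$. Let $s$ be the first time with $Y(e(s))\ge\lambda_s$. For $r<t$ we have $1/\eps_r\le B^{-t}/\eps_t\le8\lambda_0$, which gives (\ref{P1}).

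For (\ref{P2}), let a double prime denote erasure of the coordinates $i$ and $j$. The set $S_1\cup\dots\cup S_{s-1}\cup\{i,j\}$ has at most $\eps_*N$ elements. Hence, for $y=\sum_{r<s}\beta_re(r)$, lemma~\ref{l:rm}(ii) gives
\[
|\Pi_{ij}y|^2=\min_{\kappa,\kappa'\in\mathbb R}|Q(y-\kappa\delta_i-\kappa'\delta_j)|^2\ge c|y''|^2 .
\]
As $S_t$ is not empty, $|S_r|\ge100$ for $r<t$. The Gram matrix of the vectors $e(r)''/\sqrt{N\eps_r}$ therefore has diagonal entries at least $0.98$, and off-diagonal entries of modulus at most $10^{-|r-r'|}$. Its eigenvalues exceed $1/2$, and (\ref{P2}) follows.

\emph{Step 2: the network without neuron $i$.} For $j\neq i$ put
\[
n_j=\frac{\Pi_j\delta_i}{(\Pi_j)_{ii}}=\frac{Q(\delta_i+u_{ji}\delta_j)}{|Q(\delta_i+u_{ji}\delta_j)|^2}.
\]
This vector spans the orthogonal complement of $\cN_{ij}$ in $\cN_j$, and its $i$th coordinate is $1$. Consequently
\begin{equation}\label{cav}
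w_j=\tilde u_j+\tau N^{-1/2}\zeta_j+w_{ji}n_j,\qquad \tilde u_j=u_j-u_{ji}n_j,\qquad\zeta_j=\Pi_{ij}z_j .
\end{equation}
The vector $\tilde u_j$ vanishes at $i$ and $j$, solves $A\tilde u_j=a_j$ and is orthogonal to $\cN_{ij}$. It is thus the shortest such solution. In particular, neither $\tilde u_j$ nor $\zeta_j$ depends on the column $a_i$.

We now condition on $A$, $\mu$, the probe, $z_i$ and all $w_{ji}$. Since $n_j\perp\cN_{ij}$, the vector $\zeta=(\zeta_j)_{j\ne i}$ still has the standard Gaussian law $\gamma$ on $\bigoplus_j\cN_{ij}$. The set $\cP_s$ is now fixed. We may restrict ourselves to values of the conditioned variables for which lemma~\ref{l:rm}(ii) holds, $\sum_jw_{ji}^2\le C$, and all $|w_{ji}|,|u_{ji}|\le N^{-1/4}$, because these properties are implied by $\cG$.

By (\ref{u}), $(Qe)_i=Q_{ii}(e_i-u_i\cdot e)$. The denominator of $n_j$ is at least $c$. So for every $e\in\{-1,0,1\}^N$,
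\begin{equation}\label{drift}
\sum_{j\neq i}(w_{ji}\,n_j\cdot e)^2\le C(Qe)_i^2+C\max_j(w_{ji}u_{ji})^2\,|Qe|^2\le C\bigl(1+(u_i\cdot e)^2\bigr).
\end{equation}

\emph{Step 3: absorbing the feedback.} For $k=0,1,2$, let $W^{[k]}$ be the network obtained by replacing $w_{ji}n_j$ by $kw_{ji}n_j$ in (\ref{cav}), row $i$ being unchanged. Thus $W^{[1]}=W$. For each $\pi\in\cP_s$, choose the shortest vectors $v_j\in\cN_{ij}$ with
\[
\tau N^{-1/2}\,v_j\cdot e(r)=w_{ji}\,n_j\cdot e(r)\qquad(r<s),
\]
and put $v_\pi=(v_j)_{j\ne i}$. These vectors exist by (\ref{P2}). From (\ref{P2}), (\ref{drift}) and (\ref{P1}) we obtain
\begin{equation}\label{cost}
|v_\pi|^2\le\frac{C}{\tau^2}\sum_{r<s}\frac{1+(u_i\cdot e(r))^2}{\eps_r}\le\frac{C}{\tau^2}\sum_{r<s}\lambda_r\le\frac{C\lambda_s}{C_1}=:V .
\end{equation}

Let $D_\pi$ be the set of $\zeta$ for which $W^{[0]}$ follows the path $\pi$. The vectors $v_j$ and $n_j$ are orthogonal to $\xi^\mu$. Hence, along $\pi$ and before time $s$, the fields of $W^{[k]}$ at $\zeta$ equal those of $W^{[0]}$ at $\zeta+kv_\pi$. So $W^{[k]}$ follows $\pi$ precisely when $\zeta\in D_\pi-kv_\pi$. For each $k$ these sets are disjoint as $\pi$ varies, since a network follows only one path. The Cauchy--Schwarz inequality gives, for any $D$ and $v$,
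\[
\gamma(D-v)=\int_D\exp\bigl(v\cdot\zeta-|v|^2/2\bigr)\,d\gamma\le\exp(|v|^2/2)\,\gamma(D)^{1/2}\,\gamma(D-2v)^{1/2}.
\]
We sum over $\pi$, apply Cauchy--Schwarz again, and use the disjointness for $k=2$. This yields
\begin{equation}\label{change}
\sum_{\pi\in\cP_s}\gamma(D_\pi-v_\pi)\le\exp(V/2)\Bigl(\sum_{\pi\in\cP_s}\gamma(D_\pi)\Bigr)^{1/2}.
\end{equation}
The left-hand side is the conditional probability that the actual path lies in $\cP_s$. The sum on the right is at most the conditional probability that $Y(\hat e)\ge\lambda_s$, where $\hat e$ is the error vector of $W^{[0]}$ at time $s$.

\emph{Step 4: independence.} We now remove the conditioning. In $W^{[0]}$ no neuron receives input from $i$, so $\hat e'$ is independent of $(a_i,z_i)$. The same is true of the event that $G_{\{i,j\}}\ge cNI$ for all $j$. On that event (\ref{u}) gives
\[
u_i\cdot\hat e=a_i\cdot q,\qquad q=G_{\{i\}}^{-1}A\hat e',\qquad |q|^2\le C|\hat e'|^2/N .
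\]
Furthermore, given $A$ and $\hat e'$, the variable $(w_i-u_i)\cdot\hat e$ is a centred Gaussian of variance at most $|\hat e'|^2/N$. By Hoeffding's inequality, the probability that this event occurs and $Y(\hat e)\ge\lambda_s$ is at most $C\exp(-c_1\lambda_s)$, where $c_1>0$ does not depend on $C_1$.

Choose $C_1$ so that $V\le c_1\lambda_s/2$ in (\ref{cost}). Averaging (\ref{change}) and using Jensen's inequality, we find that $\cG$ holds and the path lies in $\cP_s$ with probability at most $C\exp(-c_1\lambda_s/4)$. The sum over $s\le t$ is at most $C\exp(-c\lambda_0)$.
\end{proof}

\subsection{Iterating the estimate}

\begin{proof}[Proof of theorem~\ref{t:main} for $p\le(1-\eta)p_T$]
Here $\alpha\to0$, and we take $g=1/4$. Given the patterns, $\mu$ and $W$, the variable $\xi_i^\mu w_i\cdot x(0)$ is a sum of independent terms and has mean $m$. By lemma~\ref{l:rm}, whp the terms are $o(1/L_T)$ and the variance is
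\[
\sigma^2|w_i|^2\le(1-\eta+o(1))\,m^2/(2L_T).
\]
By Bernstein's inequality, neuron $i$ is then wrong after one step with probability at most $\exp(-(1+\eta)L_T)=L_{T-1}^{-1-\eta}$. Markov's inequality gives the case $t=1$ of the statement
\begin{equation}\label{ind}
\eps_t\le L_{T-t}^{-1-\eta/2}\quad\text{whp}.
\end{equation}
The assumption on $\tau$ gives $B=L_{T-1}^{o(1)}$. Since $\eps_0\to b$, it follows from (\ref{contr}) that $\cC_1,\dots,\cC_T$ hold whp. Suppose that (\ref{ind}) holds for some $t<T$. For $\eps=L_{T-t}^{-1-\eta/2}$, the bound in lemma~\ref{l:key} is at most $\exp(-3L_{T-t})=L_{T-t-1}^{-3}$. Markov's inequality then gives (\ref{ind}) for $t+1$. For $t=T$ we obtain $\eps_T<1/N$, so no error is left. Thus $\Ex R_T\to1$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:time}(b)]
We first show that $\eps_1\le\min(\eps_*/2,\eps_0/100)$ whp. In the case of small noise, take $g=(1-\alpha)/2$ and $b_0=\min(g,\eps_*/2)$, and use (\ref{contr}). In the other case take $g=1/4$. An error at $i$ requires $|w_i\cdot(x(0)-m\xi^\mu)|\ge m$. The Hanson--Wright inequality (see the appendix) and lemma~\ref{l:rm} give, whp,
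\[
m^2\eps_1\le\frac{|W(x(0)-m\xi^\mu)|^2}{N}=\frac{\sigma^2}{N}\sum_i|w_i|^2+o(1)\le Cb(\alpha+\tau^2).
\]
This suffices if $c_0$ is small.

We work on the intersection of this event with $\cG$. By (\ref{contr}), $\eps_t\le\exp(-1.5^t)$ for $t\ge1$. Since $B$ is now a constant, $\cC_t$ holds for all $t\ge t_0$ if $t_0$ is a large constant. Put $y_{t_0}=\exp(1.5^{t_0})$ and $y_{t+1}=\exp\sqrt{y_t}$. For large $t_0$ we have $cB^{-t}y_t\ge2\sqrt{y_t}$ for all $t\ge t_0$. By lemma~\ref{l:key} and Markov's inequality, the event $\{\eps_t\le1/y_t,\ \eps_{t+1}>1/y_{t+1}\}$ then contributes a probability at most $C/y_{t+1}$. The sum over $t\ge t_0$ is below $\delta/2$ if $t_0$ is large.

Finally, $X_t=\sqrt{y_t}/4$ satisfies $X_{t+1}\ge\exp X_t$. Hence $y_t>N$ for $t\ge t_0+\log^*N$.
\end{proof}

\section{Bounding the errors from below}\label{s:lower}

Let $W$ be the $\tau$-perturbation of any $W^0$ with $\|W^0\|\le K$, and let $\alpha\le1-g$. We fix $\mu$, and we fix patterns for which $\min_iQ_{ii}\ge c_*$, where $c_*$ is the constant of lemma~\ref{l:rm}(ii). Probabilities refer to the probe and the $z_i$. The constants may depend on $g$, $b$ and $K$, and all estimates are uniform in the remaining data.

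\subsection{The part of the state that is new}

Let $Q_t$ be the projector on the orthogonal complement of the patterns and of $x(0),\dots,x(t-1)$, and put
\[
d_t=|Q_tx(t)|^2/N .
\]
If $d_t>0$, then $x(t)$ is not a stored pattern.

We shall use the convex Poincar\'e inequality \cite[theorem 3.17]{BLM}: a convex $1$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4$. If $x$ has independent $\pm1$ coordinates and $P$ is a projector, this and Chebyshev's inequality give
\begin{equation}\label{proj}
\Prob\bigl(|Px|^2<D/4\bigr)\le C/D\qquad\text{for }D=\sum_iP_{ii}\Var x_i ,
\end{equation}
because $\Ex|Px|^2\ge D$. In particular, $d_0\ge c$ whp.

Let $\cF_t$ be generated by $x(0)$ and all fields $w_i\cdot x(s)$ with $s<t$. It determines $x(t)$ and $Q_{t+1}$. Let $M_i$ be the conditional mean of $w_i\cdot x(t)$ given $\cF_t$, and for $d_t>0$ put
\[
F_t=\sum_i\exp\Bigl(-\frac{2M_i^2}{\tau^2d_t}\Bigr).
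\]

\begin{lemma}\label{l:slow}
Let $t\le\log N$.

(a) If $d_t>0$ and $F_t\ge\sqrt N$, then $\Prob(Nd_{t+1}<cF_t\mid\cF_t)\le CN^{-1/2}$.

(b) There is a constant $C_2$ such that, if $y\ge1$ and $y'=\exp(C_2(t+1)y/\tau^2)\le\sqrt N$, then
\[
\Prob(d_t\ge1/y,\ d_{t+1}<1/y')\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_{i,t}$ project on the vectors of $\cN_i$ that are orthogonal to $x(0),\dots,x(t-1)$. Each update reveals one linear functional of each $z_i$, chosen on the basis of the past. By induction, $\cF_t$ determines $(\Pi_i-\Pi_{i,t})z_i$, whereas the vectors $\Pi_{i,t}z_i$ are conditionally independent standard Gaussians on the ranges of the $\Pi_{i,t}$. Therefore
\[
w_i\cdot x(t)=M_i+s_i\,g_{i,t},\qquad s_i^2=\frac{\tau^2}{N}|\Pi_{i,t}x(t)|^2,\qquad
|M_i|\le|w_i^0\cdot x(t)|+\Bigl(\sum_{r<t}g_{i,r}^2\Bigr)^{1/2}.
\]
Here the $g_{i,t}$ are standard Gaussians, independent of each other and of the past. (An auxiliary variable is used when $s_i=0$.)

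(a) The projector $Q-Q_{t+1}$ has rank at most $t+1$. So $(Q_t)_{ii}\ge(Q_{t+1})_{ii}\ge c_*/2$ for all but $2(t+1)/c_*$ neurons. Put $f=Q_tx(t)$. After discarding at most $4/c_*$ further neurons, we have
\[
|\Pi_{i,t}x(t)|^2=|f|^2-f_i^2/(Q_t)_{ii}\ge Nd_t/2 .
\]
For the remaining neurons the Gaussian tail gives
\[
\Var(x_i(t+1)\mid\cF_t)\ge c\exp(-M_i^2/s_i^2)\ge c\exp\bigl(-2M_i^2/(\tau^2d_t)\bigr).
\]
Now apply (\ref{proj}) conditionally, with $P=Q_{t+1}$. Here $D\ge c(F_t-C(t+1))\ge cF_t/2$.

(b) Outside an event of probability at most $t\exp(-cN)$ we have $\sum_ig_{i,r}^2\le2N$ for all $r<t$, and then $\sum_iM_i^2\le(2K^2+4t)N$. At least half of the neurons thus have $M_i^2\le4K^2+8t$. If $d_t\ge1/y$, it follows that $F_t\ge\frac12N\exp(-C(t+1)y/\tau^2)$. For large $C_2$ the claim follows from (a).
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:time}(a)]
Let $y_0$ be a large constant and $y_{t+1}=\exp(C_2(t+1)y_t/\tau^2)$. By lemma~\ref{l:slow}(b), whp $d_t\ge1/y_t$ as long as $y_t\le\sqrt N$. Since $y_t\ge\max(t+1,C_2/\tau^2)$, we have $y_{t+1}\le\exp(y_t^3)$. So $X_t=4y_t^3$ satisfies $X_{t+1}\le\exp X_t$. Hence $y_t\le\sqrt N$ for $t\le\log^*N-C$.
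\end{proof}

\subsection{The first step and the constant $\Lambda$}

Define the normalized stabilities and their mean square by
\[
\gamma_i^\mu=\frac{\xi_i^\mu\,w_i^0\cdot\xi^\mu}{|w_i^0|},\qquad\Gamma_\mu=\frac1N\sum_i(\gamma_i^\mu)^2,
\]
with $\gamma_i^\mu=0$ if $w_i^0=0$. Whatever the weights are,
\begin{equation}\label{budget}
\sum_\mu\Gamma_\mu\le\|A\|^2 .
\end{equation}

\begin{lemma}\label{l:first}
Fix $T\ge2$ and $\delta\in(0,1)$. Suppose that $\max|w^0_{ij}|\le N^{-1/4}$, $\log(1/\tau)=o(L_T)$ and $\Lambda\Gamma_\mu\le(1-\delta)L_T$. Then $d_T>0$ whp.
\end{lemma}

\begin{proof}
Let $\phi(y)=\exp(-y^2/2)$. Since $d_0\ge c$ whp, there is a $\rho=c'\tau\le1$ such that, whp,
\[
F_0\ge F:=\sum_i\phi\bigl(w_i^0\cdot x(0)/\rho\bigr).
\]
Replace the coordinates of $x(0)$, one at a time, by Gaussians with the same mean and variance. By Taylor's formula, this changes the expectation of the $i$th term by at most $C\rho^{-3}\sum_j|w_{ij}^0|^3\le C\tau^{-3}N^{-1/4}$. The Gaussian expectation is
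\[
\frac{\rho}{\sqrt{\rho^2+\sigma^2|w_i^0|^2}}\exp\Bigl(-\frac{m^2(w_i^0\cdot\xi^\mu)^2}{2(\rho^2+\sigma^2|w_i^0|^2)}\Bigr)\ge c\tau\exp\bigl(-\Lambda(\gamma_i^\mu)^2\bigr).
\]
We have $1/\tau=L_{T-1}^{o(1)}$ and $L_{T-1}\le\log N$. Jensen's inequality therefore gives $\Ex F\ge NL_{T-1}^{-1+\delta-o(1)}$.

Flipping bit $j$ changes $F$ by at most
\[
\frac2\rho\Bigl|\sum_i\phi'\bigl(w_i^0\cdot x(0)/\rho\bigr)w^0_{ij}\Bigr|+\frac{2K^2}{\rho^2}.
\]
Since $\|W^0\|\le K$, the squares of these numbers sum to at most $CN/\tau^4$. By the Efron--Stein inequality, $\Var F\le CN/\tau^4=o((\Ex F)^2)$. Lemma~\ref{l:slow}(a) now shows that $1/d_1\le L_{T-1}^{1-\delta/2}$ whp.

By lemma~\ref{l:slow}(b), whp $1/d_2\le\exp(o(L_{T-1}))=L_{T-2}^{o(1)}$. Repeating this, we find $1/d_t\le L_{T-t}^{o(1)}$ whp for $2\le t\le T$. All these bounds are below $\sqrt N$, as lemma~\ref{l:slow} requires.
\end{proof}

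\begin{proof}[Proof of theorem~\ref{t:opt}(b)]
We may assume that $p\ge p_T$. By (\ref{budget}) and (\ref{normA}), whp the fraction of $\mu$ with $\Lambda\Gamma_\mu>(1-\delta)L_T$ is at most $p_T/((1-\delta)p)+o(1)$. By lemma~\ref{l:first}, the contribution of the other $\mu$ to $R_T$ tends to zero in expectation. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:main} for $p\ge(1+\eta)p_T$ and $T\ge2$]
By lemma~\ref{l:rm}, the matrix $W^0=U$ obeys the required bounds whp. Its stabilities $1/|u_i|$ do not depend on $\mu$. Hence (\ref{budget}) and (\ref{normA}) give $\Lambda\Gamma_\mu/L_T\le(1+\eta)^{-1}+o(1)$ for every $\mu$, and lemma~\ref{l:first} applies to all patterns.
\end{proof}

\section{One step with arbitrary weights}\label{s:one}

For arbitrary weights the fields need not be nearly Gaussian, and the errors of different neurons may be strongly correlated. We therefore argue differently. For each neuron we bias the probes in a way that defeats that neuron. We then show that a bias aimed at a randomly chosen neuron cannot be distinguished from ordinary noise. In this section constants may depend on $b$ and $\eta$.

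\subsection{Biased probes}

\begin{lemma}\label{l:mix}
For every $\eta\in(0,1)$ there is a $\delta\in(0,b]$ with the following property. Let $\xi\in\{-1,1\}^N$, and let $(h_i)_{i\in I}$ be vectors, $|I|\ge N/\log N$, with
\[
|h_i|^2\le2\sigma^2(1-\eta)\log N,\qquad\sum_{j\in I}(h_i\cdot h_j)^2\le(\log N)^4 .
\]
Suppose that all coordinates of $h_i$ have modulus at most $\delta$, except possibly one, at which $m\xi+h_i$ vanishes. Let $\nu$ and $\nu_i$ be the product laws on $\{-1,1\}^N$ with means $m\xi$ and $m\xi+h_i$. Then the total variation distance between $\nu$ and $|I|^{-1}\sum_i\nu_i$ tends to zero, uniformly in these data.
\end{lemma}

\begin{proof}
The density of $\nu_i$ with respect to $\nu$ is $\ell_i=\prod_k\bigl(1+h_{ik}(x_k-m\xi_k)/\sigma^2\bigr)$. Hence
\[
\Ex_\nu\,\ell_i\ell_j=\prod_k(1+h_{ik}h_{jk}/\sigma^2)\le\exp(h_i\cdot h_j/\sigma^2).
\]
By Taylor expansion, $\log\ell_i$ has, under $\nu_i$, mean at most $(1+C\delta)|h_i|^2/(2\sigma^2)+C$ and variance $O(\log N)$. For small $\delta$ it follows that $\nu_i(\ell_i>N^{1-\eta/2})=o(1)$.

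Let $Z$ be the average over $i$ of the truncated densities $\ell_i\mathbf 1\{\ell_i\le N^{1-\eta/2}\}$. Then $\Ex_\nu Z=1-o(1)$. For each $i$, at most $(\log N)^6$ indices $j$ have $h_i\cdot h_j>1/\log N$. For such pairs, the product of the truncated densities has mean at most $N^{1-\eta/2}$. Thus
\[
\Ex_\nu Z^2\le\exp\bigl(1/(\sigma^2\log N)\bigr)+(\log N)^7N^{-\eta/2}=1+o(1).
\]
So $Z\to1$ in $L^2(\nu)$. The part removed by truncation is nonnegative and has mean $o(1)$.
\end{proof}

All means occurring in lemma~\ref{l:mix} have modulus at most $1-b$. For a product law with this property, $X=w\cdot(x-\Ex x)$ satisfies $\Ex X^2\ge c|w|^2$ and $\Ex X^4\le C|w|^4$. By H\"older's inequality, its negative part has mean $\frac12\Ex|X|\ge c|w|$. The Paley--Zygmund inequality then gives a $c_2=c_2(b)>0$ with $\Prob(X\le-2c_2|w|)\ge2c_2$. In particular, for $w_i\ne0$,
\begin{equation}\label{anti}
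\xi_i^\mu(w_i\cdot\Ex x-\theta_i)\le c_2|w_i|\quad\Longrightarrow\quad\Prob\bigl(\sgn(w_i\cdot x-\theta_i)\ne\xi_i^\mu\bigr)\ge2c_2 .
\end{equation}

\subsection{The bound on the capacity}

\begin{proof}[Proof of theorem~\ref{t:opt}(a)]
Put $q=\lceil(1+\eta)p_1\rceil$, and suppose first that $q\le p<2q$. Let $\delta'>0$ be a small constant. Whp,
\begin{equation}\label{block}
\|A\|^2\le(1+o(1))N,\qquad|a_i\cdot a_j|\le\delta'p\quad(i\ne j).
\end{equation}
Assume this, and fix any weights and thresholds. Let $\mathcal M$ be the set of $\mu$ for which one-step recall fails with probability at most $c_2$, and let $n=|\mathcal M|$. We show that $n<(1-\delta')p$, which gives $R_1\le1-c_2\delta'$.

Suppose that $n\ge(1-\delta')p$. Consider the Hebb matrix $J=n^{-1}\sum_{\mu\in\mathcal M}\xi^\mu(\xi^\mu)^{\mathsf T}$, with rows $J_i$. It is positive semidefinite and $J_{ii}=1$. For small $\delta'$,
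\[
|J_{ij}|\le3\delta'\quad(i\ne j),\qquad\|J\|\le\|A\|^2/n\le(1-\eta/4)\Lambda^{-1}\log N .
\]
Moreover $|J_i|^2=(J^2)_{ii}\le\|J\|$ and $\sum_j(J_i\cdot J_j)^2=(J^4)_{ii}\le\|J\|^3$. Hence, if $\delta'$ is small, the vectors $h_i^\mu=-m\xi_i^\mu J_i$ satisfy the conditions of lemma~\ref{l:mix}, with $\xi=\xi^\mu$ and with $\eta/4$ in place of $\eta$. The exceptional coordinate of $h_i^\mu$ is the $i$th. These biases cancel the signal: the mean stabilities
\[
\bar\gamma_i^\mu=\xi_i^\mu\bigl(w_i\cdot(m\xi^\mu+h_i^\mu)-\theta_i\bigr)
\]
obey the identity
\begin{equation}\label{cancel}
\frac1n\sum_{\mu\in\mathcal M}\bar\gamma_i^\mu=-\theta_i\bar\xi_i,\qquad\bar\xi_i=\frac1n\sum_{\mu\in\mathcal M}\xi_i^\mu .
\end{equation}

Call neuron $i$ balanced if $|\bar\xi_i|\le1/\log N$. Since $\sum_i\bar\xi_i^2\le\|A\|^2/n=O(\log N)$, all but $O(\log^3N)$ neurons are balanced. For a balanced neuron, each sign of $\xi^\mu_i$ occurs for at least $n/3$ of the $\mu\in\mathcal M$, so $w_i\ne0$. Applying (\ref{anti}) to the ordinary probes, we find $\xi_i^\mu(mw_i\cdot\xi^\mu-\theta_i)>0$ for all $\mu\in\mathcal M$. Hence $|\theta_i|\le|w_i\cdot\xi^\mu|$ for at least $n/3$ patterns, and $\theta_i^2n/3\le\|A\|^2|w_i|^2$. The same inequality gives $\bar\gamma_i^\mu\ge-|w_i||h_i^\mu|$. Thus
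\begin{equation}\label{crude}
|\theta_i|\le C\sqrt{\log N}\,|w_i|,\qquad\bar\gamma_i^\mu\ge-C\sqrt{\log N}\,|w_i| .
\end{equation}

For $\mu\in\mathcal M$, let $I_\mu$ be the set of balanced neurons with $\bar\gamma_i^\mu\le c_2|w_i|$. By (\ref{anti}), recall fails with probability at least $2c_2$ under each of the biased laws with $i\in I_\mu$, and so under their average. Under the ordinary law it fails with probability at most $c_2$. Lemma~\ref{l:mix} therefore forces $|I_\mu|<N/\log N$.

It follows that some balanced neuron $i$ belongs to $I_\mu$ for at most a fraction $2/\log N$ of the $\mu\in\mathcal M$. For this neuron, by (\ref{crude}), the left-hand side of (\ref{cancel}) is at least $(c_2-o(1))|w_i|$, whereas the right-hand side is $o(1)|w_i|$. This is a contradiction.

For $p\ge2q$, divide the patterns into blocks with sizes in $[q,2q)$. By Markov's inequality, whp (\ref{block}) holds for all but a fraction $o(1)$ of the blocks. Hence $R_1\le1-c_2\delta'/2$.
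\end{proof}

\begin{proof}[Proof of theorem~\ref{t:main} for $p\ge(1+\eta)p_1$ and $T=1$]
We have $p=|Aw_i|^2\le\|A\|^2|w_i|^2$. By (\ref{normA}), whp $m^2/|w_i|^2\le2\sigma^2(1-\eta/3)\log N$ for all $i$. Take
\[
h_i=-\xi_i^\mu\sqrt{2\sigma^2(1-\eta/6)\log N}\;\frac{w_i}{|w_i|}\qquad(i=1,\dots,N).
\]
By lemma~\ref{l:rm}(iii), the coordinates of $h_i$ tend to zero and $\sum_j(h_i\cdot h_j)^2=O(\log^3N)$. Under $\nu_i$, the variable $\xi_i^\mu w_i\cdot x$ has mean at most $-c\sqrt{\log N}|w_i|$ and variance at most $|w_i|^2$. So recall fails with probability $1-o(1)$ under every $\nu_i$. By lemma~\ref{l:mix}, the same is true under $\nu$.
\end{proof}

\section{Two steps with finely tuned weights}\label{s:two}

In the following construction the first step maps almost all probes of a pattern to only two states. Both are far from the pattern, and the second step maps them onto it.

\begin{proof}[Proof of theorem~\ref{t:two}]
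Fix disjoint groups $V_1,\dots,V_p$ of four neurons each. The remaining neurons form a set $V_0$ with $|V_0|\ge N/3$. Let $\beta\in\{-1,1\}^N$ equal $1$ on $V_0$, and let it agree with $\xi^\mu$ at exactly two sites of each $V_\mu$. Let $y^{\mu,\pm}$ be the state that equals $\xi^\mu$ on $V_\mu$ and $\pm\beta$ elsewhere.

Let $A'$ have as its rows the restrictions of $\xi^1,\dots,\xi^p,\beta$ to $V_0$. Multiplying its columns by independent signs gives a uniformly random sign matrix. By (\ref{smin}) of the appendix, whp $A'$ has least singular value at least $c\sqrt N$, even after deletion of any one column. On this event we define three vectors for each neuron $i$, all vanishing at $i$.

First, for $i\in V_\mu$ with $\mu\ge1$, let $f_i$ be supported on $V_0$ and satisfy $f_i\cdot\xi^\mu=\xi_i^\mu$, $f_i\cdot\xi^\nu=0$ for $\nu\ne\mu$, $f_i\cdot\beta=0$ and $|f_i|\le CN^{-1/2}$. For $i\in V_0$ let $f_i=0$.

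Second, choose a unit vector $v\in\ker A'$ with $\max_j|v_j|\le N^{-1/3}$, and extend it by zero outside $V_0$. Such a vector exists, since a normalized Gaussian vector in this kernel, whose dimension is at least $N/6-1$, has the property whp. For $i\notin V_0$ put $v^{(i)}=v$. For $i\in V_0$, replace the part $v_i\delta_i$ of $v$ by the shortest vector on $V_0\setminus\{i\}$ that has the same image under $A'$. This gives $v^{(i)}\in\ker A'$ with $|v^{(i)}-v|\le CN^{-1/3}$.

Third, the $3p$ vectors $\xi^\mu,y^{\mu,\pm}$ are linearly independent, even after deletion of coordinate $i$. Indeed, restricting a linear relation to $V_0\setminus\{i\}$ shows that the coefficients of the $\xi^\mu$, and the total coefficient of $\beta$, vanish. What remains is a relation between the vectors $y^{\mu,\pm}\mp\beta$, which have disjoint supports of size two. So there is an $r_i$ with $r_{ii}=0$ and $r_i\cdot\xi^\mu=r_i\cdot y^{\mu,\pm}=\xi_i^\mu$ for all $\mu$.

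Choose $\kappa>0$ with $\kappa\max_i|r_i|\le1/N$, and put
\[
w_i=f_i+N^{-1/4}\beta_i\,v^{(i)}+\kappa r_i .
\]
By construction, each of the states $\xi^\mu$, $y^{\mu,+}$, $y^{\mu,-}$ is mapped to $\xi^\mu$. For a probe $x$ of $\xi^\mu$, Hoeffding's inequality shows that whp, for all $i$,
\[
\bigl|f_i\cdot x-m\xi_i^\mu\mathbf 1\{i\in V_\mu\}\bigr|\le N^{-0.4},\qquad|(v^{(i)}-v)\cdot x|\le N^{-1/4}.
\]
Also $|\kappa r_i\cdot x|\le N^{-1/2}$, and by the central limit theorem $N^{-0.1}\le|v\cdot x|\le N^{0.1}$ whp. The field $w_i\cdot x$ is therefore dominated by $m\xi_i^\mu$ on $V_\mu$, and by $N^{-1/4}\beta_i\,v\cdot x$ elsewhere. Hence $x(1)=y^{\mu,\pm}$, with the sign of $v\cdot x$, and $x(2)=\xi^\mu$.
\end{proof}

\section{Relation to earlier work}\label{s:earlier}

For the Hebb rule, McEliece, Posner, Rodemich and Venkatesh \cite{MPRV} found the one-step capacity $(1-2b)^2N/(2\log N)$. The optimum $p_1$ exceeds it by the factor $1/(4b(1-b))$. Koml\'os and Paturi \cite{KP} proved exact recall from worst-case errors in $O(\log\log N)$ steps, for a number of patterns of order $N/\log N$; see also \cite{Bur}. Estimate (\ref{contr}) is an argument of their type. Tanaka and Yamada \cite{TY} obtained a recall time of order $\log N$ for correlation-type networks from macroscopic equations.

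The pseudo-inverse rule goes back to \cite{PGD,KS}. Its capacity for fixed points is linear \cite{VP}, and Xie \cite{Xie} has recently determined its ground states up to $p=N-1$. The closest rigorous result on recall known to us is that of Dembo \cite{Dembo}, on one-step attraction with a number of patterns of order $N/\log N$. The positive half of theorem~\ref{t:main} for $T=1$ is an elementary estimate of the same kind. The contributions of the present article are the thresholds for $T\ge2$, the recall time, and the bounds over general weights. A sharp threshold over all weights is also known for a different problem, that of a linear memory queried with noise-free keys \cite{Barn}.

The optimization of weights for noisy inputs was studied with the replica method by Kepler and Abbott \cite{KA}, Gardner \cite{Gar} and Wong and Sherrington \cite{WS}. These works concern the overlap after one step, or extremely diluted networks, in which feedback is absent. Their recursions for the overlap already suggest the map $\eps\mapsto\exp(-c/\eps)$. The first steps of the fully connected pseudo-inverse dynamics were calculated by Henkel and Opper \cite{HO}. The principle of adaptation of \cite{WS}, invoked in \cite{HvL}, recommends training at the noise level at which the network will operate. The network of theorem~\ref{t:main} is built without knowledge of $b$. Within the scope of theorem~\ref{t:opt}, adaptation therefore cannot raise the capacity for exact recall at leading order. We note that the dependence on initial weights, which we exploit, is a feature of noise-free learning; it disappears from the mean weights in the noisy learning process of \cite{vLW}.

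Several tools are borrowed. Removing one neuron is the cavity method \cite{MPV}. Changes of measure were used for disordered dynamics by Ben Arous and Guionnet \cite{BG}. The conditioning in lemma~\ref{l:slow} is that of Bolthausen \cite{Bol}. Lemma~\ref{l:mix} is a version of Wyner's soft covering \cite{Wyner}, proved by the truncated second moment method of detection theory \cite{IS}.

\section{Conclusion}

We asked how many random patterns can be recalled exactly in a given number of steps. For one step the answer is $p_1$, whatever the weights, and the weights of Heerema and van Leeuwen attain it. With small random initial values the same weights have capacity $p_T$ in $T$ steps, which is optimal in the class of theorem~\ref{t:opt}(b). For these networks every further step enlarges the capacity by an unbounded factor, and no fixed number of steps reaches a linear load.

The results are asymptotic, and for $T\ge2$ they should not be read as numerical predictions for networks of realistic size. We have not treated the case $\tau=0$ of theorem~\ref{t:main} for $T\ge2$, nor nonzero thresholds in theorem~\ref{t:opt}(b). Biased patterns and dilution, both allowed in \cite{HvL}, are also left open.

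\appendix

\section{Derivation of the properties of the weights}

We use three known results. Let $A'$ be a $p\times n$ matrix of independent uniform signs, with $p\le n$. With probability at least $1-2\exp(-y^2)$, all its singular values lie within $C(\sqrt p+y)$ of $\sqrt n$ \cite[theorem 4.6.1]{Ver}. If $p\le(1-g)n$, then by \cite{RV}
\begin{equation}\label{smin}
\Prob\bigl(s_{\min}(A')\le c\sqrt n\bigr)\le2\exp(-cn),\qquad c=c(g)>0 .
\end{equation}
Finally, let $X$ have independent, centred, uniformly subgaussian coordinates. The Hanson--Wright inequality \cite[theorem 6.2.1]{Ver} states that, for a symmetric matrix $H$,
\[
\Prob\bigl(|X^{\mathsf T}HX-\Ex X^{\mathsf T}HX|>y\bigr)\le2\exp\bigl(-c\min\{y^2/\tr H^2,\ y/\|H\|\}\bigr).
\]

\begin{proof}[Proof of lemma~\ref{l:rm}]
(i) This follows from the first result, with $y=N^{1/4}$. That result also shows that $\|AA^{\mathsf T}/N-I\|\to0$ in probability if $\alpha\to0$.

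(ii) Let $\eps_*\le g/4$. At least $p+gN/2$ columns lie outside $S$. If $\alpha+b\le1-g$, the same holds whp for $S\cup S_0$, and $S_0$ is independent of $A$. There are at most $\exp(N\psi(\eps_*)^2)$ sets $S$. For small $\eps_*$, the bound on $G_S$ thus follows from (\ref{smin}) and a union bound. Let $A_S$ consist of the columns in $S$. The bound on $Q_{SS}$ follows from (i) and the Woodbury identity
\begin{equation}\label{wood}
Q_{SS}=\bigl(I+A_S^{\mathsf T}G_S^{-1}A_S\bigr)^{-1}.
\end{equation}

(iii) The bound on $\|U\|$ follows from (\ref{u}) and $Q_{ii}\ge c$. Fix $S$ with $|S|=k\le\eps_*N$, and condition on columns outside $S$ for which $G_S\ge cNI$. Then $H=G_S^{-1}$ has $\|H\|\le C/N$ and $\tr H^2\le C/N$. For a unit vector $v\in\mathbb R^S$, the coordinates of $A_Sv$ are independent, centred and uniformly subgaussian, with variance one. Hence, for $y\le1$,
\[
\Prob\bigl(|v^{\mathsf T}A_S^{\mathsf T}HA_Sv-\tr H|>y\bigr)\le2\exp(-cNy^2).
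\]
Take $y=C\psi(k/N)$ with $C$ large, decreasing $\eps_*$ so that $y\le1$. We use a union bound over a $\frac14$-net of at most $9^k$ unit vectors, over the at most $\exp(N\psi(k/N)^2)$ sets $S$, and over $k$. It shows that whp
\[
\|A_S^{\mathsf T}HA_S-(\tr H)I\|\le C\psi(k/N)
\]
for all these $S$. By (\ref{wood}), $Q_{SS}$ is then within $C\psi(k/N)$ of a multiple of the identity, so its off-diagonal part has norm at most $2C\psi(k/N)$. Since $u_{ij}=-Q_{ij}/Q_{ii}$ for $j\ne i$, this bounds $U_{SS}$. Any $k\times k$ submatrix lies in a principal one of size at most $2k$, so the claim for $U$ follows on halving $\eps_*$.

Given the patterns, $v^{\mathsf T}(W-U)v'$ is a centred Gaussian of variance at most $\tau^2/N$, for any unit vectors $v,v'$. The same argument with nets bounds all $k\times k$ submatrices of $W-U$ by $C\tau\psi(k/N)$, for every $k\le N$.

(iv) We have $u_i\perp\cN_i$, and whp $|z_i|^2\le2N$ for all $i$. This gives the first bound. By (\ref{u}), $|u_i|^2=(1-Q_{ii})/Q_{ii}$, where $1-Q_{ii}=a_i^{\mathsf T}(AA^{\mathsf T})^{-1}a_i$ and $|a_i|^2=p$. The other two bounds now follow from the estimates on $AA^{\mathsf T}$ and $Q_{ii}$ obtained under (i) and (ii).
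\end{proof}

\end{document}
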